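# Valuing Before Learning: The Minimax Rate of Optimal-Value Estimation in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many rounds of interaction are needed to tell how much reward the best policy in a contextual bandit earns? We answer this question, up to universal constants, for $S$ contexts and $K$ arms with no structural assumptions. For all $S,K\ge2$ and $n\ge1$, the minimax mean squared error after $n$ rounds is of order $\min\{1,SK/(n\log S)\}$. Estimating the optimal value is therefore cheaper than learning a near-optimal policy by a factor of order $\log S$, however many arms there are.

The estimator uses signed weights to emulate tests that it lacks the data to run. Its gain depends on how the arms are explored. When $S$ is large and $K\ge\log^4S$, no estimator based on uniformly random actions improves on the plug-in rate $SK\log K/n$.

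## 1 Optimal Policy Values

A contextual bandit with $S$ contexts and $K$ arms consists of a distribution $p$ over $[S]$ and, for every context $x$ and arm $a$, a reward distribution on $[0,1]$ with mean $\mu_{x,a}$. Its *optimal value* is
$$
V\stackrel{\rm def}{=}\sum_{x}p_x\,\mu_x^*,\qquad \mu_x^*\stackrel{\rm def}{=}\max_a\mu_{x,a}.
$$
This quantity is of interest in several settings.

- **Planning data collection.** Knowing $V$ shows whether a personalized policy is worth the cost of learning it [12, 13].
- **Treatment rules.** $V$ is the mean outcome under the best individualized treatment. It is hardest to estimate when treatments are nearly tied [14].
- **Maximization bias.** The largest of several sample means overestimates the largest true mean, a recurring difficulty in reinforcement learning [8]. Averaging over contexts reduces the noise but leaves this bias.

We would like to estimate $V$ when both $p$ and the reward distributions are unknown.

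## 2 Recent Results

In each of $n$ rounds, a learner sees an independent context drawn from $p$, chooses an arm, and observes that arm's reward. Its choices may be randomized and may depend on the whole past. It then outputs an estimate $\hat V$. The *minimax risk* is
$$
R(S,K,n)\stackrel{\rm def}{=}\inf_{\text{learners}}\ \sup_{\text{bandits}}\ \mathbb E(\hat V-V)^2 .
$$

One approach is to learn a good policy and then evaluate it. Standard bandit arguments [1, 4, 15], applied context by context, show that learning an $\epsilon$-optimal policy takes $\Theta(SK/\epsilon^2)$ rounds.

Estimation can be easier than learning. Following work on supervised learning [11], Kong, Valiant, and Brunskill [12] showed this for linear bandits with Gaussian contexts. Lee et al. [13] studied whether the advantage survives for other context distributions. They obtained hardness results for general linear bandits and positive results under further distributional assumptions. These results do not determine $R(S,K,n)$.

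For two arms, $2\max\{u,v\}=u+v+|u-v|$ relates $V$ to the $L_1$ distance between two distributions on $S$ symbols. That distance can be estimated with a factor of order $\log S$ fewer samples than the plug-in method needs [20, 10]. Related savings are known for other properties of one or several distributions [7, 6, 21]. These works concern passively collected samples and, to our knowledge, do not give the optimal dependence on $K$ for a maximum.

## 3 New Results

Two questions remain. Does the logarithmic saving persist as the number of arms grows? Can a learner that chooses arms adaptively save more? Our main theorem answers both. Throughout, $C$ denotes a universal constant that may change from line to line, and $\asymp$ denotes equality up to universal factors.

**Theorem 1.** *For all $S,K\ge2$ and $n\ge1$,*
$$
R(S,K,n)\asymp\min\left\{1,\frac{SK}{n\log S}\right\}.
$$
*If $n\ge2S\log S$, the lower bound holds even when $p$ is known to be uniform.*

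The theorem has no margin condition and places no restriction on the relative sizes of the parameters. Its upper bound rests on a trade of bias for variance within a single context.

**Theorem 2.** *Consider $K\ge2$ arms with rewards in $[0,1]$ and largest mean $\mu^*$. For all integers $m\ge D\ge1$, there is an adaptive estimator $\hat\mu_{m,D}$ that makes at most $m$ pulls and satisfies*
$$
|\mathbb E\hat\mu_{m,D}-\mu^*|\le C\sqrt{\frac K{mD}},\qquad
\mathbb E(\hat\mu_{m,D}-\mu^*)^2\le e^{CD}\frac K{mD}.
$$

The exponent $CD$ does not involve $K$. Averaging over $S$ contexts therefore allows $D\asymp\log S$ for any number of arms.

## 4 Implications

**Estimating versus learning.** For $\epsilon$ below a universal constant, estimating $V$ to root mean squared error $\epsilon$ takes
$$
\Theta\left(\frac{SK}{\epsilon^2\log S}\right)
$$
rounds. In the minimax sense, $n$ rounds reveal the optimal value as accurately as $n\log S$ rounds allow one to attain it. For fixed $\epsilon$ and growing $S$, the learner tries only a vanishing fraction of the context–arm pairs.

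**Maximization bias.** In Theorem 2, $m$ pulls give a bias of the order of the best error attainable with $mD$ pulls. This helps whenever many independent maxima are to be averaged.

**Linear bandits.** Suppose that every arm has its own parameter in $\mathbb R^d$, as in [12]. Taking the contexts to be scaled basis vectors shows that $\Omega(dK/(\epsilon^2\log d))$ rounds are necessary in general. When $\epsilon$ is below a small multiple of $\min\{1,\sqrt K/\log d\}$, this holds even for a known context distribution with identity second-moment matrix.

Section 5 introduces signed simulation, and Section 6 uses it to build the estimator. Section 7 treats uniform exploration and continuous contexts. The appendices contain the remaining proofs.

## 5 Signed Simulation

Fix one context. Let $P$ be a probability distribution on a finite set, which may depend on the unknown means. A *simulation* of $P$ with *cost* $m$ and *load* $\Lambda$ is a procedure that makes at most $m$ pulls and returns an outcome $O$ and a real weight $\omega$. For all values of the means, it must satisfy
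$$
\mathbb E[\omega\,\mathbf 1_{O=o}]=P(o)\quad\text{for every }o,\qquad \mathbb E\omega^2\le e^\Lambda .
$$
Since $\mathbb E\omega=1$, load zero means ordinary sampling. Negative weights allow us to simulate distributions that are too expensive to sample.

**Lemma 1.** *Suppose that an algorithm makes a fixed number of adaptively chosen draws, and that its $i$th draw can always be simulated with cost $m_i$ and load $\Lambda_i$. Then its transcript can be simulated with cost $\sum_im_i$ and load $\sum_i\Lambda_i$.*

*Proof.* Run the simulations on fresh pulls and multiply their weights. Both requirements follow by conditioning on the earlier draws, starting from the last. ∎

Reproducing the mean of a larger-sample statistic by signed coefficients is a technique from property estimation [17, 7]. Multiplying weights along a computation is standard in quasiprobability sampling [18].

## 6 The Estimator $\hat V$

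**One context.** We locate $\mu^*$ by repeatedly testing whether some arm's mean exceeds a threshold. Two devices reduce the cost of such a test. The first simulates a test of a single arm with $t$ times fewer pulls, at load $O(t)$.

The second speeds up the search among arms. Let a procedure return arm $a$ with probability $q_a$, and a failure symbol $\bot$ otherwise. Put $Q=\sum_aq_a$. We can boost it in two ways.

- A *plain round* runs the procedure nine times and returns the first arm found, or $\bot$ if there is none.
- A *signed round* runs it three times, with outcomes $O_1,O_2,O_3$, and returns $O_1$. With $s_i=\mathbf 1_{O_i\ne\bot}$, it multiplies the weight by $(3-4s_2)(3-4s_3)$ if $O_1\ne\bot$, and by $(1-4s_2)(1-4s_3)$ otherwise.

The signed round simulates the probabilities $q_a(3-4Q)^2$ for the arms and $(1-Q)(1-4Q)^2$ for $\bot$, which sum to one. After either round, the probability of arm $a$ is at least
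$$
9q_a(1-4Q).\tag{1}
$$
A signed round thus obtains this guarantee with three runs instead of nine, and changes load $\Lambda$ to $3\Lambda+\log81$. Its polynomial is that of one Grover iteration [5]. We alternate rounds with increasingly reliable tests, following the recursion of Høyer, Mosca, and de Wolf [9]. The resulting procedure is entirely classical.

**Many contexts.** Let $D=\max\{1,\lfloor c_0\log S\rfloor\}$ for a small universal $c_0>0$. As in [21, 7], we use an independent Poisson sample to separate frequent contexts from rare ones.

Run two phases of independent $\mathrm{Poi}(n/4)$ lengths, and output $0$ if their total exceeds $n$. Let $N'_x$ and $N_x$ count the visits to $x$ in the first and second phases. These counts are independent Poisson variables with mean $\lambda_x=np_x/4$. The first phase is used only for its counts. In the second, each context spends its visits on its own copy of the one-context estimator, producing an estimate $Y_x$ of $\lambda_x\mu_x^*$.

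Call $x$ *heavy* if $N'_x>2D$. In that case put $m=\lceil N'_x/2\rceil$ and
$$
Y_x\stackrel{\rm def}{=}N_x\,\mathbf 1_{N_x\ge m}\,\hat\mu_{m,D}.
$$

Otherwise $x$ is *light*. A budget of order $\sqrt{\lambda_xD}$ would now suffice, but $\lambda_x$ is unknown and the visits may be fewer than that. We select the budget by further signed weights. For $j\ge1$, let $k_j=\lceil D/2^j\rceil$ and define polynomials in $\lambda$ by
$$
b_j(64D\sin^2\phi)=1-\left(\frac{\sin k_j\phi}{k_j\sin\phi}\right)^2,\qquad
\chi_j=\sum_{i=2^j}^{2^{j+1}}\binom{2^{j+1}}{i}b_j^{\,i}(1-b_j)^{2^{j+1}-i}.
$$
Set $\chi_0=1$, $\pi_j=\chi_j-\chi_{j+1}$, and $J=\lceil\log_2D\rceil$. Since $\chi_{J+1}=0$, we have $\sum_{j=0}^J\pi_j=1$.

Obtain $g_j(N)$ from the polynomial $\lambda\pi_j(\lambda)$ by replacing each $\lambda^i$ with $N(N-1)\cdots(N-i+1)$. Then $\mathbb Eg_j(N)=\lambda\pi_j(\lambda)$ for $N\sim\mathrm{Poi}(\lambda)$. Before the second phase, draw $j$ uniformly from $\{0,\dots,J\}$, independently for each light context, and put
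$$
Y_x\stackrel{\rm def}{=}(J+1)\,g_j(N_x)\,\hat\mu_{2^j,2^j}.
$$
As $b_j(0)=0$, the polynomial $\lambda\pi_j(\lambda)$ is divisible by $\lambda^{2^j}$. Hence $g_j(N_x)=0$ whenever there are too few visits to compute $\hat\mu_{2^j,2^j}$.

Finally, $\hat V$ is $\frac4n\sum_xY_x$, clipped to $[0,1]$.

## 7 Extensions

**Uniform exploration.** Let $R_{\rm unif}$ be the minimax risk when every arm is chosen uniformly and independently, as in a randomized trial.

**Theorem 3.** *There is a universal $S_0$ such that for $S\ge S_0$, $K\ge\log^4S$, and all $n\ge1$,*
$$
R_{\rm unif}(S,K,n)\asymp\min\left\{1,\frac{SK\log K}{n}\right\}.
$$

In this range, uniform exploration needs a factor of order $\log S\log K$ more rounds than optimal exploration, however its data are analyzed.

**Continuous contexts.** Let the contexts have any distribution on $[0,1]^d$, and let every mean reward be $s$-Hölder in the context, where $s\le1$. Grouping the contexts into $S$ equal cubes changes $V$ by $O(S^{-s/d})$. For $n\ge2K$, optimizing $S$ in Theorem 1 gives root mean squared error
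$$
O\left(\Big(\frac{K}{n\log(n/K)}\Big)^{s/(2s+d)}\right),
$$
with a constant depending on $s$, $d$, and the Hölder constant.

## 8 Conclusion

We determined the minimax rate of optimal-value estimation jointly in the numbers of contexts, arms, and rounds. The saving over learning is of order $\log S$ for every $K$. We have not optimized the constants or evaluated the estimator empirically. This work leaves open the sharp dependence on $K$ under uniform exploration when $K<\log^4S$, and the corresponding rate for Markov decision processes.

## Appendix A. Outline

Appendix B collects facts about polynomials. Appendix C proves Theorem 2, and Appendix D bounds the bias and variance of each $Y_x$. Appendix E reduces the lower bound to an approximation problem and shows that this problem has no solution. Appendix F proves Theorems 1 and 3.

## Appendix B. Preliminary Results

We use the following classical facts [3, 19]. In (P2) and (P3), $q$ is a polynomial of degree at most $r$ with $|q|\le1$ on $[0,1]$.

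**(P1) Jackson's theorem.** An $L$-Lipschitz function on $[0,1]$ is uniformly within $CL/r$ of a polynomial of degree $r\ge1$.

**(P2) Markov's inequality.** $|q'|\le2r^2$ on $[0,1]$.

**(P3) Bernstein's growth bound.** For complex $z$, we have $|q(z)|\le\max_\pm|u\pm\sqrt{u^2-1}|^r$, where $u=2z-1$. Consequently:

- $|q(z)|\le e^{Cr|z-\mu|}$ for every $\mu\in[1/4,3/4]$;
- $|q(z)|\le(4z)^r$ for real $z\ge1$;
- by Cauchy's estimates, the absolute values of the coefficients of $q$ sum to at most $e^{Cr}$.

**(P4) Two-constants theorem.** Let $G$ be analytic on the closed upper half-disc of radius $Z$. Suppose $|G|\le A$ on the diameter and $|G|\le Ae^\Lambda$ on the arc, where $\Lambda\ge0$. Then $|G(i\rho)|\le Ae^{2\Lambda\rho/Z}$ for $0\le\rho\le Z$. This uses that the harmonic measure of the arc at $i\rho$ is $\frac4\pi\arctan(\rho/Z)$.

The next lemma is an analytic form of the Nisan–Szegedy argument for the OR function [16].

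**Lemma 2.** *Let $\theta_0\ge1/K$ and $\Lambda\ge1$. Suppose that a real polynomial $F$ satisfies $|F|\le2$ on $[0,\theta_0]$, $|F|\le e^\Lambda$ on the complex disc $|\theta|\le2\theta_0$, and $F(1/K)-F(0)\ge1/2$. Then $K\theta_0\le C\Lambda^2$.*

*Proof.* The $j$th coefficient of $u\mapsto F(\theta_0u)$ has modulus at most $e^\Lambda2^{-j}$. Truncate at a degree $r\le C\Lambda$ for which $\sum_{j>r}j2^{-j}e^\Lambda\le1$. On $[0,1]$, the remainder and its derivative are bounded by $1$, and the truncation is bounded by $3$. By (P2), $\theta_0|F'|\le6r^2+1$ on $[0,\theta_0]$. On the other hand, $F'\ge K/2$ somewhere in $[0,1/K]$. ∎

## Appendix C. One Context

Replace each reward $y$ by a Bernoulli variable with mean $1/4+y/2$. This transforms $\mu^*$ affinely. We may therefore assume in this appendix that rewards are Bernoulli with means in $[1/4,3/4]$.

A *$(\tau,\gamma,\delta)$-test* for a number $u$ is a coin that shows heads with probability at most $\delta$ if $u\le\tau$, and at least $1-\delta$ if $u\ge\tau+\gamma$. We always take $0<\gamma\le1$ and $0<\delta\le1/4$.

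### C.1 Testing One Arm

**Lemma 3.** *For $1\le t\le1/\gamma$, some $(\tau,\gamma,\delta)$-test for the mean of a given arm can be simulated with cost $C\log(1/\delta)/(t\gamma^2)$ and load $Ct\log(1/\delta)$. For $t=1$, the load can be taken to be zero.*

*Proof.* For $t=1$, threshold the sample mean and apply Hoeffding's inequality.

In general, apply (P1) to the ramp that rises from $1/6$ at $\tau$ to $5/6$ at $\tau+\gamma$. This gives a polynomial $q:[0,1]\to[0,1]$ of degree at most $r=\lceil C/\gamma\rceil$, with $q(u)\le1/3$ for $u\le\tau$ and $q(u)\ge2/3$ for $u\ge\tau+\gamma$.

Pull the arm $k=\lceil r/(t\gamma)\rceil\ge r$ times. Form $T$ by replacing each monomial $u^j$ of $q$ with the average of all products of $j$ distinct rewards. Then $\mathbb ET=q(\mu)$, where $\mu$ is the arm's mean.

A symmetric multi-affine polynomial is determined by its values on the diagonal. Hence
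$$
T=\sum_{j=0}^r\frac{q^{(j)}(\mu)}{j!}\,U_j,
$$
where $U_j$ averages the products of $j$ distinct centered rewards. The $U_j$ are orthogonal, and $\mathbb EU_j^2\le\binom kj^{-1}\le(j/k)^j$. By (P3) and Cauchy's estimate with radius $j/r$, we have $|q^{(j)}(\mu)|/j!\le(Cr/j)^j$. Thus
$$
\mathbb ET^2\le1+\sum_{j\ge1}\left(\frac{Cr^2}{kj}\right)^j\le e^{Cr^2/k}\le e^{Ct}.
$$

Toss a fair coin, and give it weight $2T$ on heads and $2(1-T)$ on tails. This simulates a coin with heads probability $q(\mu)$, at cost $C/(t\gamma^2)$ and load $Ct$. Take the majority of $O(\log(1/\delta))$ such coins and apply Lemma 1. ∎

### C.2 Testing the Best Arm

**Lemma 4.** *For real $D$ with $1\le D\le\sqrt K/\gamma$, some $(\tau,\gamma,\delta)$-test for $\mu^*$ can be simulated with cost $CK\log(1/\delta)/(D\gamma^2)$ and load $CD\log(1/\delta)$. For $D=1$, the load is zero.*

*Proof.* Put
$$
h=\lceil\log_9K\rceil,\qquad g=\min\{h,\lfloor\log_3D\rfloor\},\qquad t=\max\{1,D/\sqrt K\}.
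$$
Then $t\le1/\gamma$ and $t3^g\asymp D$.

Let $\delta_k=2^{-k}/40$. *Filter $k$* applies the $(\tau,\gamma,\delta_k)$-test of Lemma 3, with parameter $t$, to its input arm. It keeps the arm on heads and returns $\bot$ on tails. It leaves $\bot$ unchanged.

Let $A_0$ apply filter $0$ to a uniformly chosen arm. For $1\le k\le h$, let $A_k$ apply one round to $A_{k-1}$, followed by filter $k$. The first $h-g$ rounds are plain and the last $g$ are signed. Draw once from each of $A_0,\dots,A_h$, independently, and *accept* if any draw is an arm.

*Correctness.* All probabilities here refer to the distributions being simulated. Let $Q_k=\Pr(A_k\ne\bot)$. If $\mu^*\le\tau$, then $Q_k\le\delta_k$, so the acceptance probability is at most $1/20$.

If $\mu^*\ge\tau+\gamma$, fix a best arm and let $q_k$ be its probability under $A_k$. By (1),
$$
q_0\ge\frac{1-\delta_0}K,\qquad q_k\ge9q_{k-1}(1-4Q_{k-1})(1-\delta_k).
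$$
If $\sum_kQ_k$ were below $1/8$, we would obtain the contradiction
$$
Q_h\ge q_h\ge\frac{9^h}K\Big(1-4\sum_kQ_k-\sum_k\delta_k\Big)>\frac18.
$$
So the acceptance probability is at least $1-e^{-1/8}>1/10$. Repeating $O(\log(1/\delta))$ times and thresholding the fraction of acceptances gives the required test. It remains to bound the cost and load of one repetition.

*Cost.* Let $a_k\in\{9,3\}$ be the number of runs in round $k$. Then
$$
\mathrm{cost}(A_k)\le a_k\,\mathrm{cost}(A_{k-1})+\frac{C(k+1)}{t\gamma^2}.
$$
Since $\sum_k(k+1)3^{-k}$ converges, $\mathrm{cost}(A_k)\le Ca_1\cdots a_k/(t\gamma^2)$. The sum over $k$ is at most $C9^h/(3^gt\gamma^2)\le CK/(D\gamma^2)$.

*Load.* If $D\le\sqrt K$, then $t=1$, and the filters and the initial plain rounds carry no load. Each signed round maps $\Lambda$ to $3\Lambda+\log81$. The total load is therefore at most $C(3^g-1)$, which is at most $CD$ and vanishes for $D=1$.

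If $D>\sqrt K$, then $h-g\le1$. The load satisfies the same recursion as the cost, with $t$ in place of $1/(t\gamma^2)$. Its total is at most $Ct9^{h-g}3^g\le CD$. ∎

### C.3 Proof of Theorem 2

Let $\epsilon=\sqrt{K/(mD)}$, and let $C_0$ be a large universal constant. If $C_0\epsilon>1$, output $1/2$. Otherwise choose an integer $I\ge0$ such that $\ell_0=(2/3)^I$ lies in $[C_0\epsilon,\frac32C_0\epsilon)$. Put
$$
\ell_j=(3/2)^j\ell_0,\qquad D_j=\max\{1,(2/3)^jD/C_0\}.
$$

Start with the interval $[0,1]$ and perform steps $j=I,\dots,1$. If the current interval is $[u,u+\ell_j]$, apply Lemma 4 with parameters
$$
\tau=u+\ell_j/3,\qquad\gamma=\ell_j/3,\qquad\delta=4^{-j},
$$
and with $D_j$ in place of $D$. Keep the upper two thirds of the interval on heads, and the lower two thirds on tails. The lemma applies because $m\ge D$ gives $D\epsilon\le\sqrt K$, and hence $D_j\ell_j/3\le\sqrt K$.

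For large enough $C_0$, the total cost is at most
$$
\sum_{j\ge1}\frac{CjK}{D_j\ell_j^2}\le\frac{Cm}{C_0}\sum_{j\ge1}j(2/3)^j\le m.
$$
Steps with $D_j=1$ have load zero, so the total load is at most $\sum_jCj(2/3)^jD\le CD$.

The steps with $D_j=1$ come first. Let $U$ be the left endpoint after them. At that point the interval has length at most $D\ell_0$. Let $U'$ be the final left endpoint and $\omega$ the total weight, and output
$$
\hat\mu_{m,D}=U+\omega\,(U'-U).
$$

Write $\mathbb E'$ for expectation under the distribution being simulated. Under that distribution, step $j$ is the first to discard $\mu^*$ with probability at most $4^{-j}$. In that event, all later endpoints are within $\ell_j$ of $\mu^*$. Hence
$$
\mathbb E'|U'-\mu^*|\le\ell_0+\sum_j4^{-j}\ell_j\le C\epsilon,
$$
$$
\mathbb E'(U-\mu^*)^2\le D^2\ell_0^2+\sum_j4^{-j}\ell_j^2\le CD^2\epsilon^2.
$$

The endpoint $U$ is produced by ordinary sampling, so its actual and simulated laws agree. Thus $\mathbb E\hat\mu_{m,D}=\mathbb E'U'$, which proves the bias bound. Since $|U'-U|\le D\ell_0$ always,
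$$
\mathbb E(\hat\mu_{m,D}-\mu^*)^2\le CD^2\epsilon^2(1+\mathbb E\omega^2)\le e^{CD}\epsilon^2.\qquad∎
$$

## Appendix D. Heavy and Light Contexts

We analyze the two Poisson phases without the cap of $n$ rounds. Fix a context and drop its subscript. For the analysis, let its one-context estimator run to completion on hypothetical further pulls if necessary. The estimator is then independent of $N$.

**Lemma 5.** *For every $\lambda>0$,*
$$
|\mathbb EY-\lambda\mu^*|\le C\sqrt{K\lambda/D},\qquad \mathbb E(Y-\lambda\mu^*)^2\le e^{CD}K\lambda .
$$

We bound the contributions of the heavy and light events separately.

### D.1 Heavy Contexts

On the event $N'>2D$,
$$
Y-\lambda\mu^*=N\mathbf 1_{N\ge m}(\hat\mu_{m,D}-\mu^*)+(N-\lambda)\mu^*-N\mathbf 1_{N<m}\,\mu^*.
$$
For $N'\ge1$ we have $1/N'\le2/(N'+1)$, so $\mathbb E[\mathbf 1_{N'\ge1}/N']\le\min\{1,2/\lambda\}$. Apply Theorem 2 conditionally on $N'$. The first term contributes at most
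$$
C\lambda\sqrt{K/D}\;\mathbb E\big[\mathbf 1_{N'\ge1}/\sqrt{N'}\big]\le C\sqrt{K\lambda/D}
$$
to the bias. Its second moment is at most $e^{CD}K(\lambda+\lambda^2)\min\{1,2/\lambda\}\le e^{CD}K\lambda$.

The second term has conditional mean zero and second moment at most $\lambda$.

For the third term, put $T=N+N'$. The term vanishes unless $T>2D$ and $N<T/3$. Given $T$, the count $N$ is $\mathrm{Bin}(T,1/2)$, so $N<T/3$ has probability at most $e^{-T/18}$. The contribution to the bias is therefore at most
$$
\mathbb E[Te^{-T/18}\mathbf 1_{T>2D}]\le CD^{-1/2}\Pr(T\ge1)\le C\sqrt{\lambda/D}.
$$
The second moment is at most $\mathbb E[T^2e^{-T/18}]\le C\lambda$.

### D.2 Light Contexts

By a Chernoff bound,
$$
\Pr(N'\le2D)\le e^{2D-\lambda/2}.\tag{2}
$$
Since $\sum_j\pi_j=1$, Theorem 2 gives
$$
\big|\mathbb E[Y\mid\text{light}]-\lambda\mu^*\big|\le C\lambda\sqrt K\sum_{j=0}^J2^{-j}|\pi_j(\lambda)|.\tag{3}
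$$

Suppose first that $\lambda\le64D$. Then $0\le b_j\le1$ and $1-b_j\le64D/(k_j^2\lambda)\le64\cdot4^j/(\lambda D)$. The value $\chi_j$ is a binomial tail probability, and Markov's inequality for the number of failures gives $1-\chi_j\le2(1-b_j)$. Hence
$$
|\pi_j(\lambda)|\le\min\{1,C4^j/(\lambda D)\}.
$$
Splitting the sum in (3) at $2^j=\sqrt{\lambda D}$ bounds it by $C/\sqrt{\lambda D}$, as required.

Suppose next that $\lambda>64D$. The degree of $b_j$ is at most $k_j-1\le D/2^j$. So $\pi_j$, as a polynomial in $\lambda/(64D)$, has degree at most $2D$ and is bounded by $1$ on $[0,1]$. By (P3), $|\pi_j(\lambda)|\le(\lambda/(16D))^{2D}\le e^{\lambda/8}$. The product of (2) and (3) is then at most $C\sqrt K\lambda e^{-\lambda/4}\le C\sqrt{K\lambda/D}$.

For the second moment, the coefficient bound in (P3) gives
$$
|g_j(N)|\le e^{CD}N\max\{1,N/(64D)\}^{2D}\le e^{CD}Ne^{N/32}.
$$
Thus $\mathbb Eg_j(N)^2\le e^{CD}\lambda e^{\lambda/8}$ for every $\lambda$. Also $\mathbb E\hat\mu_{2^j,2^j}^2\le e^{CD}K$, since $2^j\le2D$. By (2), the light event contributes at most
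$$
e^{2D-\lambda/2}\big(e^{CD}K\lambda e^{\lambda/8}+2\lambda^2\big)\le e^{CD}K\lambda.
$$
This proves Lemma 5. ∎

## Appendix E. The Lower Bound

Fix $0<c\le1/40$, and let $S$ exceed a sufficiently large $S_0(c)$. The constants $C$ below do not depend on $c$. In this appendix, put
$$
D=\log S,\qquad m=2n/S,\qquad\beta=\sqrt{mD}.
$$
Assume $mD\ge K$, and let $\eta$ satisfy $c\sqrt K/\beta\le\eta\le c$. Define
$$
W=2\beta+\eta m,\qquad M=100SW,
$$
$$
\Omega=\big\{(\lambda,v)\in[m,m+D]\times\mathbb R^K:\ \|v\|_\infty\le\min\{\lambda/2,W\}\big\}.
$$
Our assumptions imply
$$
W\le3\eta mD/c,\qquad M\le\eta m\,e^{2D}.\tag{4}
$$

A point $(\lambda,v)\in\Omega$ describes a context with $N\sim\mathrm{Poi}(\lambda)$ visits and Bernoulli arms with means $1/2+v_a/\lambda$. Consider randomized procedures that are told $N$, make $N$ adaptive pulls, and output a number in $[-1,1]$. Let $\mathcal F$ be the set of their expected outputs, viewed as functions of $(\lambda,v)$. This set is convex and symmetric.

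An *approximant* is a function $f=Mf_0+\alpha$, with $f_0\in\mathcal F$ and $\alpha$ an affine function of $\lambda$, such that
$$
\big|f(\lambda,v)-\max_av_a\big|\le\eta\lambda/20\quad\text{on }\Omega.\tag{5}
$$

### E.1 Reduction to Approximation

The next lemma adapts the duality between approximation and pairs of priors [2, 21] to adaptive sampling.

**Lemma 6.** *If no approximant exists, then $R(S,K,n)\ge\eta^2/C$.*

*Proof.* Let $h(\lambda,v)=\max_av_a$, and give $C(\Omega)$ the norm $\sup_\Omega|f|/\lambda$. The open ball of radius $\eta/20$ about $h$ is disjoint from $M\mathcal F+\mathrm{span}\{1,\lambda\}$. By the Hahn–Banach theorem, there is a signed measure $\nu$ such that
$$
\int\lambda\,d|\nu|=m,\qquad\int d\nu=\int\lambda\,d\nu=0,\qquad
\int h\,d\nu\ge\frac{\eta m}{20}+M\sup_{f_0\in\mathcal F}\Big|\int f_0\,d\nu\Big|.
$$
The positive and negative parts of $\nu$ have the same mass, at most $1/2$. Complete each to a probability measure by adding an atom at $(m,0)$. The resulting priors $\Pi_\pm$ have a common mean intensity $\bar\lambda\in[m,2m]$. Writing $\bar h_\pm$ for the means of $h$, and using $|h|\le W$, we get
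$$
\frac{\bar h_+-\bar h_-}{\bar\lambda}\ge\frac\eta{40},\qquad
\sup_{f_0\in\mathcal F}\big|\mathbb E_{\Pi_+}f_0-\mathbb E_{\Pi_-}f_0\big|\le\frac{2W}M=\frac1{50S}.\tag{6}
$$

Draw $(\lambda_x,v_x)$ independently from one of the priors, for $x\in[S]$, and present the Poisson visits in uniformly random order. Given the parameters and the total number of visits, the contexts are i.i.d. with $p_x=\lambda_x/\sum_y\lambda_y$. Since $\sum_y\lambda_y\ge2n$, there are at least $n$ visits except with probability $2/n\le0.01$. Run the learner on the first $n$.

The optimal value is $V=1/2+\sum_xh(\lambda_x,v_x)/\sum_x\lambda_x$, and its denominator is at least $Sm$. The variables $h(\lambda_x,v_x)-\lambda_x\bar h_\pm/\bar\lambda$ are independent and centered. Each has variance at most $3W^2$, because $\mathrm{Var}(\lambda_x)\le mD$ and $|\bar h_\pm|\le\bar\lambda/2$. By Chebyshev's inequality and (4), for large $S$,
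$$
\Pr\big(|V-1/2-\bar h_\pm/\bar\lambda|>\eta/160\big)\le0.01.\tag{7}
$$

Test between the priors by comparing $\hat V$ with the midpoint of the two centers in (7). Replace $\Pi_-$ by $\Pi_+$ one context at a time. At each replacement, the whole experiment is a procedure of the kind defining $\mathcal F$, since it can generate the other contexts and the order of visits internally. By (6), the test's acceptance probability changes by at most $1/50$ in total.

The test therefore errs with probability at least $0.49$ under one of the priors. By (6) and (7), under that prior the learner completes $n$ rounds and has $|\hat V-V|\ge\eta/160$ with probability at least $0.47$. ∎

### E.2 Growth of Approximants

Let $f=Mf_0+\alpha$ be an approximant. Taking $v=0$ in (5) gives $|\alpha|\le2M$ on $[m,m+D]$. Hence $|\alpha(\lambda)|\le6M$ for complex $\lambda$ with $|\lambda-m|\le D$.

A history with $N$ pulls has probability $\frac{e^{-\lambda}}{N!}\prod_{i\le N}(\lambda/2\pm v_{a_i})$ times the probabilities of the procedure's choices, which do not depend on $(\lambda,v)$. Summing absolute values, starting from the last pull, shows that $f_0$ extends to an entire function with
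$$
|f_0(\lambda,v)|\le\exp\Big(\max_a\big(|\lambda/2+v_a|+|\lambda/2-v_a|\big)-\operatorname{Re}\lambda\Big).\tag{8}
$$

Put $Z=\frac14\sqrt{D/m}$.

**Lemma 7.** *If $\eta\le\rho\le\min\{1,Z\}$ and $z\in\mathbb C^K$ has $\|z\|_\infty\le\rho$, then $|f(m,mz)|\le Cm\rho\,e^{C\beta\rho}$.*

*Proof.* Write $z=x+i\rho y$ with real vectors satisfying $\|x\|_\infty\le\rho$ and $\|y\|_\infty\le1$. Define
$$
\lambda(\zeta)=m(1+4\rho^2+4\zeta^2),\qquad v(\zeta)=m(x+\zeta y),\qquad H(\zeta)=f(\lambda(\zeta),v(\zeta)).
$$
Then $H(i\rho)=f(m,mz)$. For $|\zeta|\le Z$, we have $|\lambda(\zeta)-m|\le D/2$ and $\|v(\zeta)\|_\infty\le W$.

For real $\zeta\in[-Z,Z]$, the point $(\lambda(\zeta),v(\zeta))$ lies in $\Omega$, because $\rho+|\zeta|\le\frac14+2\rho^2+2\zeta^2$. By (5),
$$
|H(\zeta)|\le m(\rho+|\zeta|)+\eta\lambda(\zeta)\le Cm\,|\zeta+i\rho|\,|\zeta+i|.
$$

For complex $|\zeta|\le Z$, the exponent in (8) is at most $CmZ^2\le CD$. If $Z\ge1/8$, this follows by bounding each term by its modulus. If $Z\le1/8$, each $u=\lambda/2\pm v_a$ has $\operatorname{Re}u\ge m/5$ and $|\operatorname{Im}u|\le2mZ$. So
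$$
|u|-\operatorname{Re}u\le\frac{(\operatorname{Im}u)^2}{2\operatorname{Re}u}\le10mZ^2.
$$
Together with (4), this gives $|H|\le\eta m\,e^{CD}$ on the disc.

The function $H(\zeta)/\big(m(\zeta+i\rho)(\zeta+i)\big)$ is therefore bounded by $C$ on the diameter and by $e^{CD}$ on the upper arc. Apply (P4), noting that $D/Z=4\beta$. ∎

Let $\xi$ have $K$ independent $\mathrm{Bernoulli}(\theta)$ coordinates, and define the polynomial
$$
F(\theta)\stackrel{\rm def}{=}\frac{\mathbb Ef(m,\eta m\xi)}{\eta m}.
$$
By (5), $F$ is within $1/20$ of $1-(1-\theta)^K$ on $[0,1]$. Hence
$$
|F|\le2\ \text{ on }[0,1],\qquad F(1/K)-F(0)\ge1/2.\tag{9}
$$

Let $\mathbb E_0$ refer to $\lambda=m$ and $v=0$. Let $L_a$ be the likelihood ratio of the rewards of arm $a$, for mean $1/2+\eta$ against mean $1/2$. Then $\mathbb Ef_0(m,\eta m\xi)$ is the $\mathbb E_0$-expectation of the output times $\prod_a(1+\theta(L_a-1))$. This is an identity of polynomials, so for every complex $\theta$,
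$$
|F(\theta)|\le e^{2D}\Big(2+\mathbb E_0\prod_a|1+\theta(L_a-1)|\Big).\tag{10}
$$

**Lemma 8.** *For complex $|\theta|\le1/2$, the expectation in (10) is at most $\exp(160\,m\eta^2|\theta|)$.*

*Proof.* For $L>0$, put
$$
\kappa(L)=\frac{(L-1)^2}{L+1}=L-3+\frac4{L+1},\qquad
\psi(L)=1+(L-1)\operatorname{Re}\theta+4|\theta|\,\kappa(L).
$$
Every complex $u$ satisfies $|1+u|\le1+\operatorname{Re}u+\min\{|u|^2/2,\,2|u|\}$. Use the first bound for $L\le3$ and the second for $L\ge3$ to get $|1+\theta(L-1)|\le\psi(L)$. Also $\psi(1)=1$, and $\psi\ge1/2$ because $4\kappa(L)-|L-1|\ge-1$.

Under $\mathbb E_0$, a pull multiplies one $L_a$ by $1\pm2\eta$ with equal probabilities. This preserves the mean of $L_a$. If $L_a=L$, it increases the mean of $\kappa(L_a)$ by
$$
\frac{16\eta^2L^2}{(L+1)\big((L+1)^2-4\eta^2L^2\big)}\le20\eta^2.
$$
Whichever arm is chosen, the conditional mean of $\prod_a\psi(L_a)$ thus grows by a factor of at most $1+160\eta^2|\theta|$. Iterate over the $N$ pulls and average over $N\sim\mathrm{Poi}(m)$. ∎

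### E.3 Nonexistence of Approximants

**Lemma 9.** *If $c$ is a sufficiently small universal constant and $\eta=c\sqrt K/\beta$, then no approximant exists.*

*Proof.* Suppose that $f$ is one. We first show that
$$
\beta\eta\ge1/C.\tag{11}
$$
We may assume $\beta\eta\le1/2$. Then Lemma 7 applies with $\rho=1/\beta$. So $G(u)=f(m,mu\,e_1)/m$, where $e_1$ is the first basis vector, is bounded by $C/\beta$ on $|u|\le1/\beta$. Cauchy's estimates give
$$
|G(\eta)+G(-\eta)-2G(0)|\le C\beta\eta^2.
$$
By (5), $G(u)$ is within $\eta/20$ of $\max\{u,0\}$ at these three points. The left side is therefore at least $4\eta/5$, which proves (11).

*Case 1: $5\eta\le Z$.* Fix a complex $\theta$ with $|\theta|\le2$. The function
$$
\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{j\ge1}\theta\,5^{-j}e^{-ij\phi}\Big)
$$
is a probability density on $[0,2\pi]$. Under it, $z=5\eta e^{i\phi}$ has $\mathbb Ez^j=\theta\eta^j$ for all $j\ge1$. So $\mathbb E\Phi(z)=(1-\theta)\Phi(0)+\theta\Phi(\eta)$ for every entire function $\Phi$.

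Applying this in each coordinate expresses $F(\theta)$ as an average of values $f(m,mz)/(\eta m)$ with $\|z\|_\infty=5\eta$. Lemma 7 and (11) now give
$$
|F(\theta)|\le Ce^{C\beta\eta}\le e^{Cc\sqrt K}.
$$
By (9) and Lemma 2 with $\theta_0=1$, we get $K\le Cc^2K$. This is false for small $c$.

*Case 2: $5\eta>Z$.* Then $m\eta^2>D/400$, and
$$
\theta_0\stackrel{\rm def}{=}\frac D{1600\,m\eta^2}=\frac{D^2}{1600\,c^2K}\in\Big[\frac1K,\frac14\Big].
$$
By (10) and Lemma 8, $|F|\le e^{CD}$ on $|\theta|\le2\theta_0$. Lemma 2 gives $D^2/(1600c^2)\le CD^2$, which is again false for small $c$. ∎

## Appendix F. Main Results

### F.1 Proof of Theorem 1

*Upper bound.* The two phases exceed $n$ rounds with probability at most $2/n$. Without the cap, the $Y_x$ are independent, and $Y_x=0$ whenever $p_x=0$. Clipping does not increase the error. By Lemma 5,
$$
\mathbb E(\hat V-V)^2\le\frac{CK}{nD}\Big(\sum_x\sqrt{p_x}\Big)^2+\frac{e^{CD}K}n+\frac2n.
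$$
We have $(\sum_x\sqrt{p_x})^2\le S$ and $D\asymp\log S$. For small enough $c_0$, also $e^{CD}\le C\sqrt S\le CS/\log S$. The risk is thus at most $CSK/(n\log S)$, and it never exceeds $1$.

*Lower bound.* Fix $c$ as in Lemma 9, and let $S\ge S_0(c)$. If $n\ge SK/(2\log S)$, then $mD\ge K$, and Lemmas 6 and 9 give $R\ge SK/(Cn\log S)$. For smaller $n$, use that $R$ is nonincreasing in $n$.

If in addition $n\ge2S\log S$, then $Z\le1/8$. Restrict $\Omega$ to $\lambda=m$, take $\alpha$ constant, and use $\lambda(\zeta)=m$ in Lemma 7. The real points of the curve still lie in $\Omega$, since $\rho+|\zeta|\le1/4$. All other steps are unchanged, and the priors now make $p$ uniform.

For $S<S_0$, let $p$ be uniform and all rewards $\mathrm{Bernoulli}(1/2)$. Some arm is pulled at most $n/K$ times in expectation. Raise its mean in every context by $\frac1{10}\min\{1,\sqrt{K/n}\}$, which raises $V$ by the same amount. The Kullback–Leibler divergence between the two transcripts is at most $1/20$. Le Cam's two-point method gives $R\ge\min\{1,K/n\}/C$, which suffices because $S$ is bounded. ∎

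### F.2 Proof of Theorem 3

*Upper bound.* Let $T_{x,a}$ be the total reward collected at $(x,a)$. Use the plug-in estimate $\frac Kn\sum_x\max_aT_{x,a}$, clipped to $[0,1]$. Bernstein's inequality and a union bound show that $\max_a|T_{x,a}-np_x\mu_{x,a}/K|$ has $L^2$ norm at most
$$
C\Big(\sqrt{np_x\log K/K}+\log K\Big).
$$
Summing over $x$ bounds the root mean squared error by $C\big(\sqrt{SK\log K/n}+SK\log K/n\big)$. Together with clipping, this gives the claim.

*Lower bound.* By monotonicity in $n$, assume $m\ge K\log K$. Take $c=1/40$ and $\eta=c\sqrt{K\log K/m}$, which satisfy the assumptions of Appendix E. Restrict $\mathcal F$ to procedures that explore uniformly. The proof of Lemma 6 then applies to $R_{\rm unif}$, so it suffices to rule out an approximant.

The arms now receive independent $\mathrm{Poi}(m/K)$ numbers of pulls. The $L_a$ are therefore independent, with $\mathbb E_0L_a=1$ and $\mathbb E_0L_a^2=e^{4\eta^2m/K}=K^{4c^2}$. By the Cauchy–Schwarz inequality, the expectation in (10) is at most $(1+|\theta|^2K^{4c^2})^{K/2}$.

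Let $\theta_0=\sqrt D\,K^{-1/2-2c^2}$, which lies in $[1/K,1]$. Then $|F|\le e^{CD}$ on $|\theta|\le2\theta_0$. Lemma 2 and $D\le K^{1/4}$ give
$$
K\le CD^{3/2}K^{1/2+2c^2}\le CK^{7/8+2c^2}.
$$
This fails once $S$, and hence $K$, is large. ∎
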